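\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{problem}{Problem}

\title{No Optimal Sequence-to-Sequence Map:\\
Failure of Brenier's Theorem at the Critical Memory Length}
\author{Claude}
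\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequence-to-sequence transport looks for a map that turns a source time series into one with a prescribed target law. On a fixed horizon, Brenier's theorem singles out the map of least squared distortion whenever the source has a density. We show that on an unbounded horizon such a map can fail to exist. Our source is iid with a smooth density on $\R^2$. Our target is a causal function of iid noise whose memory length has finite moments of every order below one. Maps with exactly the target law come arbitrarily close to the optimal cost, but none attains it, even with access to arbitrary stationary noise independent of the source. Consequently, no learner that approaches the target law at the optimal cost can converge to a map, and the finite-horizon Brenier maps diverge. A variant has a Markov target. The exponent one is best possible.
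\end{abstract}

\section{Introduction}

In time-series domain adaptation, recordings from one subject or device are transformed to resemble those from another. \citet{kumar2026} formulate this as transport between two processes, to be learned from one trajectory of each. They show that a conditional flow, applied recursively, carries a Markov source to the exact law of a Markov target.

The target law alone does not determine the transformation. Some maps produce that law while scrambling everything of interest in the input. A standard remedy is to ask for the map that changes the input least, and flow matching is often trained on optimally matched pairs for this reason \citep{tong2024}. For windows of fixed length this map exists and is unique \citep{brenier1991}. It depends on the window length, however, and a time series has no preferred length. This leads to the question:

\textit{If the source is smooth and both processes forget their past, is there a \textbf{single} map of least distortion that a learner could approach as its data and context grow?}

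\citet{kolesnikov2017} pose the existence problem for ergodic processes and note that some form of absolute continuity of the source is also needed. The case we consider satisfies much stronger conditions. The source is iid and smooth, and the target can be generated exactly from it.

\textit{We show that the answer is nevertheless no. An optimal coupling exists, but no time-invariant procedure, deterministic or randomized, can produce it from the source.}

\paragraph{Our approach.}
We build the target from a tree of linear codes, so that optimal transport becomes decoding. Each node of the tree receives a short message from its parent. The node can absorb a change of message in two ways. It can rewrite a few heavily weighted symbols, or it can change the messages to almost all of its children. The first option makes the target's \emph{law} nearly insensitive to the message, so the target has short memory. We choose the codes so that the second option costs less. The \emph{optimizer} therefore passes a change of message through every level of the tree, and its output depends on the source at every scale.

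\subsection{Our results}

\textbf{Nonexistence of an optimal map.}
Theorem~\ref{thm:main} gives a source and a target for which the infimum of the cost over maps equals the minimum over stationary couplings and is not attained. Under every optimal coupling, the output has variance bounded below given the entire source and any independent stationary noise.

\textbf{Consequences for learning.}
Corollary~\ref{cor:learning} shows that asymptotically optimal outputs stay a fixed distance from every map. Corollary~\ref{cor:markov} gives the same failure for a first-order Markov target and a one-dependent source.

\textbf{The critical memory length.}
The memory length $T$ of our target satisfies $\E T^\alpha<\infty$ for every $\alpha<1$. Proposition~\ref{prop:sharp} confirms that no such example exists with $\alpha>1$.

\subsection{Related work}

Optimal transport between stationary processes goes back to \citet{gray1975}. \citet{ruschendorf2012} show that sliding gradients of convex functions are optimal onto their images. \citet{kolesnikov2017} construct optimal maps from certain Gibbs measures to Gaussian white noise. Their example of nonexistence has a nonergodic target, and it is repaired by one independent coin flip. For finite alphabets, \citet{oconnor2024} estimate the set of optimal stationary couplings from one trajectory of each process. Our result separates estimation of a coupling from estimation of a map, even for a smooth source.

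Several ingredients come from the theory of disordered systems. The link between codes and ground states is due to \citet{sourlas1989}. Distant configurations with almost equal energy are familiar from the random energy model \citep{derrida1981,chatterjee2014}. The divergence of block optimizers resembles the chaotic size dependence of \citet{newman1992}. Our perturbation arguments follow the idea of \citet{imry1975} and \citet{aizenman1990}. Nested blocks are a classical source of counterexamples in ergodic theory \citep{ornstein1973}.

\section{Preliminaries and notation}

\paragraph{Notation.}
Processes are indexed by $\Z$, and $\vx_{a:b}=(\vx_a,\dots,\vx_b)$. We write $\norm{\cdot}$ for the Euclidean norm and $\osc f=\max f-\min f$. A geometric variable $N$ takes values in $\{1,2,\dots\}$ and satisfies $\E N^2\le2(\E N)^2$.

\paragraph{Joinings and maps.}
A \emph{joining} of two stationary processes $\vx,\vy$ on $\R^d$ is a jointly stationary coupling. For processes with finite second moments, let
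\[
 \OPT=\min\E\norm{\vx_0-\vy_0}^2,\qquad \Gamma=\max\E\ip{\vx_0}{\vy_0},
\]
both taken over joinings. The two problems have the same optimizers, which exist by weak compactness.

A \emph{map} is a measurable function of the whole trajectory that commutes with the time shift. It need not be causal. A \emph{randomized map} is a map $G(\vx,\eta)$, where $\eta$ is any stationary process with values in a Polish space that is independent of $\vx$.

\paragraph{Memory length.}
We say that $\vy$ has \emph{memory length} $T$ if it is a map of an iid process $\omega$, the event $\{T\le j\}$ is determined by $\omega_{-j:0}$, and on this event so is $\vy_0$. Resampling all the noise up to time zero then changes $\vy_j$ with probability at most $\Pp(T\ge j)$.

\paragraph{Block transport.}
If $\vx_{1:N}$ has a density, its optimal coupling with $\vy_{1:N}$ is given by the gradient of a convex function $\phi_N$ \citep{brenier1991}. The \emph{block Brenier map} $G^N$ cuts $\Z$ into intervals of length $N$ at a uniform random offset and applies $\nabla\phi_N$ to each. Its cost per site is at most $\OPT$. The finite-dimensional laws of its output converge to those of $\vy$.

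\section{Problem and model}\label{sec:model}

\begin{problem}[Optimal sequence-to-sequence transport]\label{prob}
Find a map $G$, possibly randomized, whose output has the law of $\vy$ and satisfies $\E\norm{\vx_0-G_0}^2=\OPT$.
\end{problem}

Fix a large absolute constant $k_0$. Numerical inequalities below are asserted for $k\ge k_0$. Set $p_{k_0-1}=1$ and
\begin{equation}\label{eq:parameters}
 p_k=\prod_{j=k_0}^k2^{-j},\quad J_k=k2^k,\quad t_k=\lceil 2^k/k^4\rceil,\quad
 B_k=(k!)^{17},\quad A_k=4^kB_k.
\end{equation}
Since $\log A_k=O(k\log k)$ while $\log(1/p_k)$ has order $k^2$, we have $A_k=p_k^{-o(1)}$. Let $\rho\le1$ be an even probability density supported in $[-1,1]$ whose square root is smooth.

\begin{model}[Source]\label{model:source}
Draw \emph{heights} $h_i\in\{k_0,k_0+1,\dots\}$ with $\Pp(h_i>k)=p_k$, and draw $\zeta_i,\xi_i\sim\rho$, all independently. Set $\vx_i=(h_i+\zeta_i/4,\ \xi_i)$.
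\end{model}

\paragraph{The tree.}
A \emph{$k$-node} is a pair $v<v^+$ of consecutive sites of height greater than $k$. Its \emph{interior} is the possibly empty interval $I=(v,v^+)$. Its \emph{keys} are the sites of height $k$ in $I$. Every site is a key of exactly one node. For $k>k_0$, the keys split a $k$-node into $(k-1)$-nodes, its \emph{children}. Keys and children are numbered from the left.

Write $\Pp_k$ and $\E_k$ for conditioning on $h_0>k$. They refer to the $k$-node with $v=0$. Its length $v^+$ is geometric with mean $1/p_k$, and its number of keys plus one is geometric with mean $2^k$. Any nonnegative or integrable process $w$ that is jointly stationary with $h$ satisfies the cycle formula
\begin{equation}\label{eq:cycle}
 \E w_0=p_k\,\E_k\sum_{0\le i<v^+}w_i.
\end{equation}

\paragraph{Messages and registers.}
For each $k>k_0$, Lemma~\ref{lem:codes} selects an integer $R_k$ and a linear map
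\[
 M_k:\F_2^k\times\F_2^{R_k}\to(\F_2^{k-1})^{J_k}.
\]
A $k$-node has a \emph{hidden state} $(u,r)\in\F_2^k\times\F_2^{R_k}$. It sends the \emph{message} $M_k(u,r)_j$ to its $j$th child, with the convention that this is zero for $j>J_k$. A $k_0$-node always has $u=0$.

The first $k$ keys $i_1,i_2,\dots$ of a $k$-node, or all of them if there are fewer, form its \emph{register}. On receiving the message $a\in\F_2^k$, the node writes
\begin{equation}\label{eq:register}
 \sigma_{i_l}=B_k(-1)^{a_l+u_l}
\end{equation}
on its register, and $\sigma_i=0$ on its other keys. Heights and hidden states thus determine a \emph{configuration} $\sigma\in\R^\Z$.

\begin{model}[Target]\label{model:target}
Draw heights $h'$ with the law of $h$. Give the nodes of their tree independent uniform hidden states, and let $\sigma$ be the resulting configuration. Set $\vy_i=(A_{h'_i},\ \sigma_i)$.
\end{model}

\paragraph{Energies.}
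For a $k$-node of the source tree, let $\cK(a)\subset\R^I$ be the set of configurations possible on its interior when it receives $a$. Call $\sigma$ \emph{admissible} on the node if $\sigma_I\in\bigcup_a\cK(a)$. Define the \emph{energy} of a message and the \emph{gap} of an admissible configuration by
\[
 \cE(a)=\max_{\sigma\in\cK(a)}\ip{\xi_I}{\sigma},\qquad
 D(\sigma)=\max_a\cE(a)-\ip{\xi_I}{\sigma_I}\ge0.
\]
Changing $a$ while keeping all hidden states fixed alters only the register. Hence
\begin{equation}\label{eq:osc}
 \osc\cE\le2kB_k.
\end{equation}

\section{Main results}

We state the nonexistence theorem and its consequences, and then reduce the theorem to three propositions about finite blocks. The remaining proofs are in Appendix~\ref{app:proofs}.

\subsection{Nonexistence of an optimal map}

\begin{theorem}[No optimal map]\label{thm:main}
Models~\ref{model:source} and~\ref{model:target} have the following properties.
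\begin{enumerate}
\item[(i)] The source is iid with a smooth density, and both processes have finite moments of all orders. The target has a memory length $T$ with $\E T^\alpha<\infty$ for every $0<\alpha<1$.
\item[(ii)] There are maps of the source with exactly the target law and cost arbitrarily close to $\OPT$.
\item[(iii)] There is $c>0$ such that, whenever $(\vx,\eta,\vy)$ is jointly stationary, $\eta$ is independent of $\vx$, and $(\vx,\vy)$ is an optimal joining,
\[
 \E\norm{\vy_0-\E[\vy_0\mid\vx,\eta]}^2\ge c.
\]
\end{enumerate}
In particular, Problem~\ref{prob} has no solution.
\end{theorem}

Part (iii) also constrains approximate solutions, however they are trained.

\begin{corollary}[No limit for learned maps]\label{cor:learning}
Let $G(\vx,\eta)$ be any randomized map, and let $\widehat\vy^m$ be jointly stationary with $(\vx,\eta)$ for each $m$. Suppose the finite-dimensional laws of $\widehat\vy^m$ converge to those of the target and $\limsup_m\E\norm{\vx_0-\widehat\vy^m_0}^2\le\OPT$. Then
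\[
 \liminf_{m\to\infty}\E\norm{\widehat\vy^m_0-G_0(\vx,\eta)}^2\ge c.
\]
\end{corollary}

For example, $\liminf_m\E\norm{G^m_0-G^N_0}^2\ge c$ for every $N$. However long the context already is, a much longer one changes the optimal output by a fixed amount. The failure persists for Markov targets.

\begin{corollary}[A Markov target]\label{cor:markov}
Parts (ii) and (iii) also hold for a one-dependent source on $\R^3$ whose finite-dimensional laws have densities, and a stationary first-order Markov target on $\R^3$. Both have finite moments of all orders.
\end{corollary}

\subsection{From finite blocks to a trajectory}

An $n$-node has about $1/p_n$ sites. The first proposition shows that an optimal joining loses only $p_n^{-o(1)}$ in energy over the whole node.

\begin{proposition}[Structure of optimal joinings]\label{prop:joinings}
For each $n>k_0$ there is a map $F^n$ of the source with exactly the target law and cost at most $\OPT+8np_nB_n$. Every optimal joining has $h'=h$ almost surely and $\E_nD(\sigma)\le4nB_n$.
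\end{proposition}

Such a small gap does not determine the configuration, even approximately.

\begin{proposition}[Distant near-optimizers]\label{prop:distant}
For each $n>k_0$ there are maps $\sigma^n,\bar\sigma^n$ of the source that vanish at heights above $n$, are admissible with gap at most $2nB_n$ on every $n$-node, and satisfy
\[
 \Pp(h_0=k_0,\ \sigma_0^n\ne\bar\sigma_0^n)\ge p_{k_0}/2.
\]
\end{proposition}

Yet no fixed map correlates more with one near-optimizer than with another.

\begin{proposition}[Near-optimizers look alike]\label{prop:tests}
Let $g=G(\vx,\eta)$ be a randomized map with values in $[-1,1]$. For each $n$, let $s^n,\bar s^n$ be jointly stationary with $(\vx,\eta)$ and satisfy $|s^n_i|,|\bar s^n_i|\le B_{h_i}$. Suppose both are admissible on all $n$-nodes, with $\E_nD\le4nB_n$. Then $\E[g_0(s^n_0-\bar s^n_0)]\to0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
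The source density is smooth by construction, and the moment bounds follow from \eqref{eq:parameters}. Attach each hidden state to the left endpoint of its node. This represents $\vy$ as a map of an iid process. To compute $\vy_0$ it suffices to look back to the left endpoint of the parent of the node with key $0$. Thus we may take $T=\min\{j\ge1:h'_{-j}>h'_0+1\}$. Given $h'_0=k$, this is geometric with mean $1/p_{k+1}$. Jensen's inequality gives
\[
 \E T^\alpha\le\sum_kp_{k-1}p_{k+1}^{-\alpha}=\sum_k2^{\alpha(2k+1)}p_{k-1}^{1-\alpha}<\infty.
\]
This proves (i). Part (ii) follows from Proposition~\ref{prop:joinings}, because $np_nB_n\to0$.

For (iii), put $\tau_i=\sigma_i\mathbf1\{h_i=k_0\}/B_{k_0}$ and $g_i=\E[\tau_i\mid\vx,\eta]$. Define $\tau^n,\bar\tau^n$ in the same way from Proposition~\ref{prop:distant}. Since $h'=h$, we have $|\tau_0|=|\tau_0^n|=|\bar\tau_0^n|$. Moreover, $g_0$ vanishes unless $h_0=k_0$. Proposition~\ref{prop:tests}, applied to $\sigma$ and $\sigma^n$, gives $\E[g_0\tau^n_0]\to\E[g_0\tau_0]$. Therefore
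\[
 \E(\tau_0^n-g_0)^2\to\E(\tau_0-g_0)^2,
\]
and likewise for $\bar\tau^n$. On the other hand, $\E(\tau^n_0-\bar\tau^n_0)^2\ge2p_{k_0}$. The triangle inequality in $L^2$ yields $\E(\tau_0-g_0)^2\ge p_{k_0}/2$. This proves (iii) with $c=B_{k_0}^2p_{k_0}/2$.
\end{proof}

\subsection{The critical memory length}

We include the following complement to show that the exponent in Theorem~\ref{thm:main}(i) cannot be raised.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\vx$ be iid with a density on $\R^d$, and let $\vy$ have memory length $T$. Suppose both have finite moments of all orders and $\E T^\alpha<\infty$ for some $\alpha>1$. Then the optimal joining is unique and is given by a deterministic map.
\end{proposition}

\section{Conclusion}

A smooth source and an exactly reachable target do not guarantee a sequence-to-sequence map of least distortion. Problem~\ref{prob} can be unsolvable when the memory length just fails to have a finite mean, and added randomness does not help.

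This does not conflict with the guarantees of \citet{kumar2026}, which concern the law of the output. Their finite-sample results also assume mixing in total variation, which our Markov target lacks. We do not know whether total-variation mixing at an arbitrarily slow rate forces an optimal map to exist. We also do not know whether the source in Theorem~\ref{thm:main} can be Gaussian, since the proof uses the gaps in its support.

\begin{thebibliography}{99}
\bibitem[Aizenman and Wehr(1990)]{aizenman1990}
M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.}, 130, 1990.
\bibitem[Brenier(1991)]{brenier1991}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem[Chatterjee(2014)]{chatterjee2014}
S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
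\bibitem[Derrida(1981)]{derrida1981}
B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.
\bibitem[Gray et~al.(1975)]{gray1975}
R.~Gray, D.~Neuhoff, and P.~Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.}, 3, 1975.
\bibitem[Imry and Ma(1975)]{imry1975}
Y.~Imry and S.~Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.}, 35, 1975.
\bibitem[Kolesnikov and Zaev(2017)]{kolesnikov2017}
A.~Kolesnikov and D.~Zaev. Optimal transportation of processes with infinite Kantorovich distance: independence and symmetry. \emph{Kyoto J. Math.}, 57, 2017.
\bibitem[Kumar et~al.(2026)]{kumar2026}
S.~Kumar, D.~Nagaraj, S.~Roy, and P.~Sarkar. Conditional flow matching for transport between Markov processes. arXiv:2610.07229, 2026.
\bibitem[Newman and Stein(1992)]{newman1992}
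C.~Newman and D.~Stein. Multiple states and thermodynamic limits in short-ranged Ising spin-glass models. \emph{Phys. Rev. B}, 46, 1992.
\bibitem[O'Connor et~al.(2024)]{oconnor2024}
K.~O'Connor, K.~McGoff, and A.~Nobel. Estimation of stationary optimal transport plans. \emph{Information and Inference}, 2024. arXiv:2107.11858.
\bibitem[Ornstein(1973)]{ornstein1973}
D.~Ornstein. An example of a Kolmogorov automorphism that is not a Bernoulli shift. \emph{Adv. Math.}, 10, 1973.
\bibitem[R\"uschendorf and Sei(2012)]{ruschendorf2012}
L.~R\"uschendorf and T.~Sei. On optimal stationary couplings between stationary processes. \emph{Electron. J. Probab.}, 17, 2012.
\bibitem[Sourlas(1989)]{sourlas1989}
N.~Sourlas. Spin-glass models as error-correcting codes. \emph{Nature}, 339, 1989.
\bibitem[Talagrand(2021)]{talagrand2021}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Second edition, Springer, 2021.
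\bibitem[Tong et~al.(2024)]{tong2024}
A.~Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{Trans. Mach. Learn. Res.}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Choice of the codes}

Consider a $k$-node with $k>k_0$ whose children have energies $\cE_1,\cE_2,\dots$. By \eqref{eq:register},
\begin{equation}\label{eq:recursion}
 \cE(a)=\max_u\Big\{B_k\sum_l\xi_{i_l}(-1)^{a_l+u_l}+V(u)\Big\},\qquad
 V(u)=\max_r\sum_j\cE_j\big(M_k(u,r)_j\big).
\end{equation}
The next lemma makes $V$ almost constant, although different values of $u$ send different messages to almost all of the roughly $2^k$ children.

\begin{lemma}[Codes with large distance and flat energy]\label{lem:codes}
The pairs $(R_k,M_k)$ can be chosen so that, for every $k>k_0$:
\begin{enumerate}
\item[(a)] if $(u,r)\ne0$, then $M_k(u,r)_j=0$ for fewer than $t_k$ indices $j\le J_k$;
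\item[(b)] $\E_k\osc V\le k^8B_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a random code with a random dimension. Averaging over the dimension removes any need to know the law of the children's energies. That law depends only on codes at lower levels, so we may proceed inductively. Draw $R$ uniformly from $\{1,\dots,t_k\}$, and then draw $M$ uniformly among linear maps.

For fixed $(u,r)\ne0$, the $J_k$ messages are independent and uniform. At least $t_k$ of them vanish with probability at most
\[
 \binom{J_k}{t_k}2^{-(k-1)t_k}\le(ek^52^{1-k})^{t_k}\le4^{-t_k}.
\]
Hence (a) fails with probability at most $2^{k-t_k}<1/2$.

For (b), let $W=(\F_2^{k-1})^{J_k}$. Define $f(w)=\sum_j\cE_j(w_j)$ on $W$, summing over the children with $j\le J_k$. Later children add only a constant to $V$. By \eqref{eq:osc},
\[
 \osc f\le\Omega:=2kJ_kB_{k-1}.
\]
Changing signs of $\xi$ on a child's register preserves the law of $\xi$ and translates the argument of that child's energy. The law of $f$ is therefore invariant under translations of $W$. In computing $\E_k\osc V$, we may replace $V(u)$ by
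\[
 V'(u)=\max_rf(w^0+M(u,r)),
\]
where $w^0$ is independent and uniform on $W$.

Condition on $f$ and $R$. For fixed $u$, the $2^R$ points $w^0+M(u,r)$ are uniform and pairwise independent. Order $W$ by decreasing $f$. For integers $0\le j\le\log_2|W|$, let $Q(j)$ be the value of $f$ at rank $2^{-j}|W|$. Set $Q(j)=\min f$ for $j<0$.

A union bound gives $\Pp(V'(u)>Q(R+3k))\le2^{-3k}$. If $R\ge3k$, the number of points among the top $2^{3k-R}|W|$ has mean $2^{3k}$ and variance at most its mean. Chebyshev's inequality gives $\Pp(V'(u)<Q(R-3k))\le2^{-3k}$, which is trivial for $R<3k$. A union bound over the $2^k$ values of $u$ now shows that
\[
 \E[\osc V'\mid f,R]\le Q(R+3k)-Q(R-3k)+2^{1-2k}\Omega.
\]
The function $Q$ is nondecreasing, and its range has length at most $\Omega$. The quantile differences therefore sum over $R$ to at most $6k\Omega$. Thus
\[
 \E\osc V'\le\Omega\,(6k/t_k+2^{1-2k})\le13k^7B_{k-1}.
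\]
By Markov's inequality, (b) fails for at most a fraction $13/k<1/2$ of the choices of $(R,M)$. Some choice satisfies both (a) and (b).
\end{proof}

\subsection{Propagation through the tree}

\begin{proof}[Proof of Proposition~\ref{prop:distant}]
We show that most nodes keep their register fixed and pass a change of message downward. We then bound the total loss over all levels.

For $k>k_0$, call a $k$-node \emph{rigid} if it has at least $k$ keys, $|\xi_i|>k^{-5}$ throughout its register, and $\osc V\le k^{12}B_{k-1}$. Call a $k_0$-node rigid if it has at least $k_0$ keys. By Lemma~\ref{lem:codes}(b) and $\rho\le1$,
\[
 \Pp_k(\text{not rigid})\le k2^{-k}+2k^{-4}+k^{-4}\le4k^{-4}.
\]
At a rigid node with $k>k_0$, a register sign opposite to that of $\xi_i$ costs more than $2B_kk^{-5}>\osc V$. Hence, for every $a$, the maximizing $u$ in \eqref{eq:recursion} makes all register signs agree with $\xi$. Different incoming messages therefore give different values of $u$. By Lemma~\ref{lem:codes}(a), they give different messages to all but at most $t_k$ of the first $J_k$ children.

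Send the all-zero message to every $n$-node. Choose hidden states downward by \eqref{eq:recursion}, with a fixed rule for ties. This defines $\sigma^n$ on the interiors of $n$-nodes, and we set it to zero elsewhere. Define $\bar\sigma^n$ in the same way from the all-one message. Both gaps are at most $2nB_n$ by \eqref{eq:osc}.

Call a $k$-node with $k<n$ \emph{missed} if it receives the same message in both runs, although its parent is rigid and receives different messages. A $(k+1)$-node with $N$ children has at most $t_{k+1}+(N-J_{k+1})_+$ missed children. Also, $\E_{k+1}(N-J_{k+1})_+\le2^{k+1}e^{-k-1}$. The cycle formula gives
\[
 \Pp_k(\text{missed})\le2^{-k-1}t_{k+1}+e^{-k-1}\le2k^{-4}.
\]
Call a node \emph{faulty} if it is missed or not rigid, so that $\Pp_k(\text{faulty})\le6k^{-4}$.

The number $Z$ of $k_0$-nodes within a $k$-node is geometric with mean $p_{k_0}/p_k$. By \eqref{eq:cycle} and Cauchy--Schwarz,
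\[
 \Pp_{k_0}(\text{the ancestor at level $k$ is faulty})
 =\frac{\E_k[Z\,\mathbf1\{\text{faulty}\}]}{\E_kZ}\le4k^{-2}.
\]
Here a $k_0$-node counts as its own ancestor. The sum over $k\ge k_0$ is at most $1/2$.

A $k_0$-node with no faulty ancestor at levels $k_0,\dots,n$ has a full register. By downward induction, it receives different messages in the two runs. Its register then differs at one site at least. These nodes have density at least $p_{k_0}/2$, which proves the claim.
\end{proof}

\subsection{Structure of optimal joinings}

We first show that a joining loses by moving the tree. Write $H_i=\max\{h_i,h_i'\}$ and set
\[
 \Gamma^{(1)}=\E[(h_0+\zeta_0/4)A_{h_0}],\qquad
 \kappa=\E[B_{H_0}\mathbf1\{h_0\ne h_0'\}].
\]

\begin{lemma}[Matching the heights]\label{lem:heights}
Every joining has a stationary extension carrying a configuration $\tilde\sigma$ for the source heights $h$, such that
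\[
 \E\ip{\vx_0}{\vy_0}\le\Gamma^{(1)}+\E[\xi_0\tilde\sigma_0]-7\kappa.
\]
If $h'=h$ almost surely, then $\tilde\sigma=\sigma$.
\end{lemma}

\begin{proof}
We compare the loss in the first coordinate with the largest possible gain in the second.

Put $\psi(k)=\sum_{j=k_0+1}^k(j-\frac12)(A_j-A_{j-1})$. For $|x-h_0|\le1/4$, the function $j\mapsto xA_j-\psi(j)$ has increments $(x-j+\frac12)(A_j-A_{j-1})$. It is maximized at $h_0$. At $h_0'\ne h_0$ it is smaller by at least $(A_{H_0}-A_{H_0-1})/4\ge A_{H_0}/8$. Since $\E\psi(h_0)=\E\psi(h'_0)$,
\begin{equation}\label{eq:first}
 \E[(h_0+\zeta_0/4)A_{h'_0}]\le\Gamma^{(1)}-\tfrac18\E[A_{H_0}\mathbf1\{h_0\ne h_0'\}].
\end{equation}

Extend the joining by sampling the target's hidden states from their conditional law given $\vy$. Call a node \emph{common} if it occurs in both trees with the same level, endpoints and keys. Define $\tilde\sigma$ on the source tree by copying the hidden states of common nodes and setting all others to zero.

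We bound $\sigma-\tilde\sigma$ register by register. A noncommon $k$-node of either tree contributes at most $kB_k$ in $\ell^1$ norm. A common $(k-1)$-node contributes only if it receives different messages in the two trees, and then it contributes at most $2kB_{k-1}$. In that case neither of its parents is common, and one of the two messages is nonzero. So it is among the first $J_k$ children of a noncommon $k$-node. Altogether, it suffices to charge $3kJ_kB_k$ to each noncommon $k$-node.

A noncommon $k$-node has a site $i\in[v,v^+]$ with $h_i\ne h'_i$ and $H_i\ge k$. Each site belongs to at most two such closed intervals per level and tree. By stationarity,
\[
 \E|\sigma_0-\tilde\sigma_0|
 \le\sum_k12kJ_kB_k\,\Pp(h_0\ne h_0',\,H_0\ge k)
 \le12\,\E[H_0^32^{H_0}B_{H_0}\mathbf1\{h_0\ne h_0'\}].
\]
Combine this with \eqref{eq:first}, using $|\xi_0|\le1$ and $4^k/8\ge12k^32^k+7$.
\end{proof}

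\begin{proof}[Proof of Proposition~\ref{prop:joinings}]
We construct $F^n$ by decoding within $n$-nodes, and then compare it with an arbitrary joining.

The map $F^n$ copies the source heights. It gives nodes above level $n$ independent uniform hidden states, generated from $\zeta_v$ at their left endpoints $v$. These states determine the output at heights above $n$ and the message $a$ to each $n$-node. Within that node, $F^n$ uses the maximizer of $\ip{\xi_I}{\sigma}$ over $\cK(a)$, which is almost surely unique.

To check the law, condition on the heights and on the hidden states above level $n$. The signs within an $n$-node are an affine function, over $\F_2$, of the remaining hidden states. Thus $\cK(a)$ is an orbit of a group of coordinate sign changes. Under the target law, the configurations in different $n$-nodes are independent and uniform on these orbits. The group preserves the law of $\xi_I$, so the maximizers are also independent and uniform. Hence $F^n$ has exactly the target law.

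Every configuration satisfies
\[
 \E[|\sigma_0|\mathbf1\{h_0>n\}]\le\sum_{k>n}kp_kB_k\le np_nB_n.
\]
Put $U_n=p_n\E_n\max_a\cE(a)$. By \eqref{eq:cycle} and \eqref{eq:osc},
\[
 \E\ip{\vx_0}{F^n_0}\ge\Gamma^{(1)}+U_n-3np_nB_n,\qquad
 \E[\xi_0\tilde\sigma_0]\le U_n-p_n\E_nD(\tilde\sigma)+np_nB_n.
\]
Lemma~\ref{lem:heights} therefore gives, for every joining,
\begin{equation}\label{eq:sandwich}
 \E\ip{\vx_0}{\vy_0}+7\kappa+p_n\E_nD(\tilde\sigma)
 \le\E\ip{\vx_0}{F^n_0}+4np_nB_n\le\Gamma+4np_nB_n.
\end{equation}
Apply this to an optimal joining. The first inequality gives the cost bound for $F^n$. Letting $n\to\infty$ gives $\kappa=0$, so $h'=h$ and $\tilde\sigma=\sigma$. The bound on $\E_nD(\sigma)$ then follows for each $n$.
\end{proof}

\subsection{Correlation with a fixed map}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Two near-optimizers that differ in some direction force an approximate kink in the maximal energy. We show that this is unlikely when the direction is chosen from a noisy copy of $\xi$.

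Let $Z_i$ be iid standard Gaussians independent of everything else. For $\varepsilon>0$, let $\mathcal C$ be generated by $h$, $\zeta$, $\eta$ and $\xi+\varepsilon Z$. Put $e_i=\E[g_i\mid\mathcal C]$. Approximating $g_0$ by bounded functions that depend continuously on finitely many $\xi_i$ shows that $e_0\to g_0$ in $L^2$ as $\varepsilon\to0$. Since $B_{h_0}\in L^2$, it suffices to prove the claim with $e$ in place of $g$, for fixed $\varepsilon$.

Given $\mathcal C$, the $\xi_i$ are independent. Let $\mathcal I_i$ be the Fisher information of the conditional density of $\xi_i$. It is independent of $h$, and
\[
 \E\mathcal I_i=\E\big(\rho'(\xi_i)/\rho(\xi_i)+Z_i/\varepsilon\big)^2<\infty.
\]

Fix an $n$-node and restrict all vectors to its interior $I$. Let $\Phi(z)$ be the maximum of $\ip z\sigma$ over admissible $\sigma$. For $t>0$, use $s^n$ as a competitor at $\xi+te$ and $\bar s^n$ as a competitor at $\xi-te$. This gives
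\begin{equation}\label{eq:kink}
 t\ip e{s^n-\bar s^n}\le\Psi(\xi)-\Psi(\xi-te)+D(s^n)+D(\bar s^n),
\end{equation}
where $\Psi(z)=\Phi(z+te)-\Phi(z)$. The function $\Psi$ is determined by $\mathcal C$ and satisfies $|\Psi|\le t\sum_IB_{h_i}$.

Total variation is at most the $L^2$ distance between the square roots of the densities. Given $\mathcal C$, the laws of $\xi$ and $\xi-te$ are therefore within total variation $\frac t2(\sum_I\mathcal I_i)^{1/2}$. Hence
\[
 \E_n[\Psi(\xi)-\Psi(\xi-te)]
 \le t^2(\E\mathcal I_0)^{1/2}\,\E_n\Big[|I|^{1/2}\sum_IB_{h_i}\Big]
 \le C_\varepsilon t^2p_n^{-3/2}.
\]
The last step uses that, given $|I|$, the interior heights are iid conditioned to be at most $n$.

Take $t=p_n^{3/4}$ in \eqref{eq:kink} and apply \eqref{eq:cycle} to obtain
\[
 \E[e_0(s^n_0-\bar s^n_0)]\le(C_\varepsilon+8nB_n)p_n^{1/4}+2\E[B_{h_0}\mathbf1\{h_0>n\}]\to0.
\]
Exchanging $s^n$ and $\bar s^n$ completes the proof.
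\end{proof}

\subsection{Learned maps and Markov targets}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Take a subsequence attaining the lower limit. By tightness, we may assume that $(\vx,\eta,G(\vx,\eta),\widehat\vy^m)$ converges in law. The limit has the form $(\vx,\eta,G(\vx,\eta),\vy)$ and is stationary. By Fatou's lemma, $(\vx,\vy)$ is an optimal joining. Fatou's lemma also bounds the lower limit from below by $\E\norm{\vy_0-G_0}^2$, which is at least $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
We store the target's past in a third coordinate and choose the source so that this coordinate does not affect the optimum.

Let $(d_{i,j})_{j\ge0}$ be the binary sequence $0^{h'_i}1\,0^{h'_{i-1}}1\cdots$. Put $m_i(h')=3\sum_j10^{-j}d_{i,j}$ and
\[
 \vy^*_i=\Big(\vy_i,\ m_i(h')+\sum_{j\ge0}10^{-j}\sgn\sigma_{i-j}\Big).
\]
The digits of the last coordinate lie in $\{-1,\dots,4\}$, so they can be decoded uniquely. Each digit determines both $d_{i,j}$ and $\sgn\sigma_{i-j}$. Thus $\vy^*_i$ determines its entire past, and $\vy^*$ is Markov.

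Let $\gamma_i\sim\rho$ be iid and independent of $\vx$, and set
\[
 \vx_i^*=\big(h_i+\zeta_i/4,\ \ \xi_i-\gamma_i/B_{h_i},\ \ \gamma_i-\gamma_{i+1}/10\big).
\]
This process is one-dependent, and its finite-dimensional laws have densities. It determines $(\vx,\gamma)$, since $\gamma_i=\sum_{j\ge0}10^{-j}(\gamma_{i+j}-\gamma_{i+j+1}/10)$. For any joining, this identity and stationarity give
\begin{align*}
 \E\ip{\vx_0^*}{\vy_0^*}-\E\ip{\vx_0}{\vy_0}
 ={}&\E\big[\gamma_0\sgn\sigma_0\,(1-B_{h_0'}/B_{h_0})\big]\\
 &+\E\big[(\gamma_0-\gamma_1/10)(m_0(h')-m_0(h))\big].
\end{align*}
Here we also used that $\gamma$ is centered and independent of $h$.

If $h$ and $h'$ agree at lags $0,\dots,j-1$, then $|m_0(h')-m_0(h)|\le\frac{10}3\,10^{-j}$. The right side above is therefore at most $6\kappa$ in absolute value. By \eqref{eq:sandwich}, $\E\ip{\vx_0^*}{\vy_0^*}\le\Gamma-\kappa$. The maps $F^n$ have $\kappa=0$ and approach $\Gamma$, which proves (ii). An optimal joining must then have $\kappa=0$ and induce an optimal joining of $\vx$ and $\vy$. Apply Theorem~\ref{thm:main}(iii) with the noise $(\gamma,\eta)$.
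\end{proof}

\subsection{Sharpness of the exponent}

This subsection proves Proposition~\ref{prop:sharp} and does not use the notation of Section~\ref{sec:model}. We first bound the duality gap of a block uniformly in its length. We then show that any randomness left in the output would give too many distant near-optimizers.

We use Sudakov minoration for random signs \citep[Theorem~6.4.1]{talagrand2021}. Suppose $w^1,\dots,w^J\in\R^n$ are pairwise at distance at least $\delta$ and satisfy $\norm{w^j}_\infty\le\epsilon$. Then, for uniform $\theta\in\{\pm1\}^n$ and a universal $c_0>0$,
\begin{equation}\label{eq:sudakov}
 \E\max_j\ip\theta{w^j}\ge c_0\min\{\delta\sqrt{\log J},\ \delta^2/\epsilon\}.
\end{equation}

\paragraph{A bounded gap.}
Let $\Gamma_n$ be the maximum of $\E\ip{\vx_{1:n}}{\vy_{1:n}}$ over all couplings. Cut $\Z$ into blocks of length $n$. Recompute the target on each block using fresh noise for the past of that block. The resulting blocks are iid copies of $\vy_{1:n}$. Couple each optimally and independently to a source block, and apply a uniform random shift. This yields a joining with the original target. H\"older's inequality gives
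\[
 \Gamma_n-n\Gamma\le b:=2\norm{\vx_0}_{L^q}\norm{\vy_0}_{L^q}\sum_{j\ge1}\Pp(T\ge j)^{1-2/q},
\]
which is finite for large $q$.

Set $D(\vx,\vy)=\phi_n(\vx_{1:n})+\phi_n^*(\vy_{1:n})-\ip{\vx_{1:n}}{\vy_{1:n}}\ge0$, where $\phi_n^*$ is the convex conjugate. Every optimal joining has $\E D\le b$. By Jensen's inequality, the same bound holds with $\E[\vy\mid\vx]$ in place of $\vy$. Nonnegativity of $D$ also implies
\begin{equation}\label{eq:approxmono}
 \ip{\vx'_{1:n}-\vx_{1:n}}{\vy_{1:n}-\vy'_{1:n}}\le D(\vx,\vy)+D(\vx',\vy').
\end{equation}

\paragraph{A limit of block maps.}
Let $\lambda$ be a subsequential limit law of $(\vx,G^N(\vx))$. It is an optimal joining. Write $f(\vx)=\E_\lambda[\vy\mid\vx]$. The source law is fixed along the sequence. Hence $\E[U(\vx)W(G^N(\vx))]\to\E_\lambda[U(\vx)W(\vy)]$ for integrable $U$ and bounded continuous $W$.

Suppose finitely many trajectories $\vx^j$ are functions of a random element $C$, agree outside $[1,n]$, and have laws absolutely continuous with respect to the source law. Take a joint limit of $C$, the $\vx^j$ and the $G^N(\vx^j)$, using a common offset. We obtain a \emph{lift} $(\vy^j)$ with two properties. Given $C$, each $\vy^j$ has law $\lambda(\cdot\mid\vx^j)$. The pairs $(\vx^j_{1:n},\vy^j_{1:n})$ are cyclically monotone.

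Fix one of the $d$ coordinates, and write $x_i,y_i,f_i$ for that coordinate. Lifting two trajectories that differ by resampling $x_i$ shows that $f_i$ is almost everywhere nondecreasing in $x_i$.

\paragraph{Small independent signs.}
Fix $K,M>2$ and put $s=\sqrt{K/n}$. Let $q_i$ be the density of $x_i$ given the other coordinates of $\vx_i$. Let $\bar q_i$ equal $\min\{q_i,M\}$ between its $1/M$ and $1-1/M$ quantiles, and zero elsewhere. Pair each point of $[4js,(4j+2)s)$, $j\in\Z$, with its translate by $2s$.

For $1\le i\le n$, let $x_i^\dagger$ be the partner of $x_i$. Independently set $\chi_i=1$ with probability $\min\{\bar q_i(x_i),\bar q_i(x_i^\dagger)\}/q_i(x_i)$, and $\chi_i=0$ otherwise. Let $z_i$ be the midpoint of the pair if $\chi_i=1$, and $z_i=x_i$ otherwise. Let $C$ consist of $z$, $\chi$ and all remaining source coordinates. Then
\[
 x_i=z_i+s\chi_i\theta_i,
\]
with iid uniform signs $\theta_i$ independent of $C$. By continuity of translation in $L^1$, $\lim_n\Pp(\chi_1=0)=1-\E\int\bar q_1$. This tends to zero as $M\to\infty$.

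Write $\vx[\theta]$ for the trajectory with signs $\theta$, and take a lift $\vy[\cdot]$ of all $2^n$ trajectories. Let $\theta,\theta'$ be independent uniform signs, independent of $C$ and the lift. Inner products below run over $[1,n]$. Put $R=\ip{x[\theta]-z}{y[\theta]}$.

Condition on all source coordinates except $x_i$. By monotonicity, the oscillation of $f_i$ between the two quantiles is at most $M$ times the conditional mean of $|f_i|$. Integrating its increments of length $2s$ against a density bounded by $M$ gives $\E[\chi_i\theta_if_i]\le2M^2s\,\E|y_0|$. Thus
\begin{equation}\label{eq:trace}
 \E R\le2M^2K\,\E|y_0|.
\end{equation}
Next, average the inequality $\ip{x[\theta]-x[\theta']}{y[\theta]-y[\theta']}\ge0$ over $\theta'$. With bars denoting averages over the signs, this gives $R\ge\ip{x[\theta]-z}{\bar y}-\bar R$, and hence $\bar R\ge0$. It follows that $\E|R|\le C_{K,M}$, uniformly in $n$.

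\begin{lemma}[The residual is unpredictable]\label{lem:residual}
Let $g(\vx)=\E[\vy\mid\vx]$ under any optimal joining. Let $(\vx,\vy)\sim\lambda$. For each $n$, let $e\in[-1,1]^n$ be conditionally independent of $\vy$ given $\vx$. Then $\frac1n\sum_{i=1}^ne_i(y_i-g_i(\vx))\to0$ in $L^1$.
\end{lemma}

\begin{proof}
We tilt the signs toward $e$ and compare the resulting outputs. By randomized rounding, assume $e_i=\pm1$. Realize $(\vx,\vy)$ as $(\vx[\theta'],\vy[\theta'])$, and draw $e$ from $\vx[\theta']$ using fresh randomness. Put $S(w)=\frac1n\sum_i\chi_ie_iw_i$.

Fix $t>0$ and put $\gamma=t/\sqrt n$. Obtain $\theta^+$ by replacing each $\theta_i$ with $e_i$ independently with probability $\gamma$. Let $\Delta=x[\theta^+]-x[\theta]$. Below, $o(1)$ is in $L^1$ as $n\to\infty$, with $t,K,M$ fixed.

Let $w$ be $y[\theta]$, $y[\theta']$ or $g(\vx[\theta'])$. Over the random replacements, $\ip\Delta w$ has mean $t\sqrt K\,S(w)-\gamma\ip{x[\theta]-z}w$ and variance at most $4s^2\gamma\norm w^2$. The inner product $\ip{x[\theta]-z}{w}$ is bounded in $L^1$, by the bound on $R$ or by independence of $\theta$. Therefore
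\begin{equation}\label{eq:tilt}
 \ip\Delta w=t\sqrt K\,S(w)+o(1).
\end{equation}

Given $C,\theta',e$, the density of $\theta^+$ relative to uniform signs has second moment at most $\exp(t^2)$. Given also $\theta^+$, each $\Delta_i$ is nonzero with probability at most $\gamma$. For $u\in\{f,g\}$, Cauchy--Schwarz yields
\begin{equation}\label{eq:stable}
 \E|\ip\Delta{u(\vx[\theta^+])-u(\vx[\theta'])}|
 \le2t\sqrt K\exp(t^2/2)\max_i\norm{u_i(\vx[\theta])-u_i(\vx[\theta'])}_{L^2}\to0.
\end{equation}
To see the limit, approximate $u_0$ by Lipschitz cylinder functions. Both trajectories have the source law and differ by at most $2s$ per site. The same bound holds with $\theta$ in place of $\theta^+$.

The quantity $\ip\Delta{y[\theta^+]-y[\theta]}$ is nonnegative. Its mean equals that of $\ip\Delta{f(\vx[\theta^+])-f(\vx[\theta])}$, so it is $o(1)$. Cyclical monotonicity at the three points $\theta',\theta^+,\theta$ gives
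\[
 \ip\Delta{y[\theta']-y[\theta^+]}\le\ip{x[\theta]-x[\theta']}{y[\theta]-y[\theta']}.
\]
The right side is nonnegative with mean $2\E R$. By \eqref{eq:trace} and \eqref{eq:tilt},
\[
 \limsup_n\E\big(S(y[\theta'])-S(y[\theta])\big)_+\le4M^2\sqrt K\,\E|y_0|/t.
\]
The left side does not depend on $t$, so it is zero.

Now take $t=1$ and put $D^+=D(\vx[\theta^+],g(\vx[\theta^+]))$. Equations \eqref{eq:approxmono}, \eqref{eq:tilt} and \eqref{eq:stable} give
\[
 \sqrt K\,S\big(y[\theta]-g(\vx[\theta'])\big)\le D(\vx[\theta],\vy[\theta])+D^++o(1).
\]
The density bound gives $\E\sqrt{D^+}\le2\sqrt b$. Combining the last two displays, we obtain
\[
 \limsup_n\E\min\big\{1,\ S(y-g(\vx))_+\big\}\le bK^{-1/2}+2\sqrt b\,K^{-1/4}.
\]
Removing the weights $\chi_i$ costs at most $2\norm{y_0}_{L^2}\Pp(\chi_1=0)^{1/2}$. Let $K,M\to\infty$, and repeat the argument with $-e$. This proves convergence in probability. The averages are bounded in $L^2$, so they also converge in $L^1$.
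\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $e_i=\sgn(f_i-g_i)$ in Lemma~\ref{lem:residual} and take expectations. This shows that every optimal joining has conditional mean $f$.

Suppose $\delta=\E_\lambda|y_0-f_0|>0$. Take $K=1$. Given $C$ and $\theta'$, draw $\vy^1,\dots,\vy^J$ independently from $\lambda(\cdot\mid\vx[\theta'])$. Set
\begin{gather*}
 w^j_i=\chi_iy^j_i/\sqrt n,\qquad
 U_j=\frac1n\sum_i\chi_i|y_i^j-f_i(\vx[\theta'])|,\\
 V_j=D(\vx[\theta'],\vy^j)+\ip{x[\theta']-z}{y^j}.
\end{gather*}
Fix $M$ so that $\E U_j\ge\delta/2$ for large $n$. The $U_j$ are bounded in $L^2$ and the $V_j$ in $L^1$. Hence there are $\Lambda,\pi>0$, independent of $n$ and $J$, such that $U_j\ge\delta/4$ and $V_j\le\Lambda$ hold together with probability at least $\pi$. Call such indices \emph{good}. With probability at least $\pi/2$, at least $\pi J/2$ indices are good.

For $j'\ne j$, apply Lemma~\ref{lem:residual} to $\vy^{j'}$ with $e_i=\chi_i\sgn(y^j_i-f_i)$. With probability tending to one, the good $w^j$ are pairwise at distance at least $\delta/8$. Also, $\max_j\norm{w^j}_\infty\to0$ in probability.

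By \eqref{eq:approxmono}, every good index satisfies
\[
 \ip\theta{w^j}\le\Lambda+D(\vx[\theta],\vy[\theta])+\ip{x[\theta]-x[\theta']}{y[\theta]}.
\]
The right side is bounded in $L^1$ independently of $n$ and $J$. Apply \eqref{eq:sudakov} over $\theta$ and let $n\to\infty$. We find that $\pi\delta\sqrt{\log(\pi J/2)}$ is bounded independently of $J$, a contradiction.

Thus $\vy=f(\vx)$ under $\lambda$, in every coordinate. In particular, $\E\norm{f_0}^2=\E\norm{\vy_0}^2$. Every optimal joining has conditional mean $f$, and therefore has conditional variance zero.
\end{proof}

\end{document}
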